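\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tPi}{\widetilde{\Pi}}
\newcommand{\halmos}{\hfill$\Box$\par\medskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assump}{Assumption}[section]

\begin{document}

\title{A critical dimension for the existence of Nash equilibria in a facility location game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bueno, Haeser and Kolossoski tested their descent Newton method on a non-convex game in which two players locate one facility each, and every customer picks a facility with probability inversely proportional to the squared distance. In this paper we ask whether a typical instance of this game has a Nash equilibrium at all. For a large Poisson sample of $N$ uniformly distributed customers in a ball, with unit profits, the answer depends on the dimension. On the line the probability of existence tends to zero, and the player who moves second wins by a margin of order $N^{1/3}$. In dimension three or more the probability tends to one. In the plane it tends to a constant strictly between zero and one, given by the mean area of a random convex set, and the equilibrium can only lie where the objective functions are discontinuous. We also show that random disagreement between the players' profits, however small, lowers the critical dimension from two to one.
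\end{abstract}

{\bf MSC} 91A10, 90B85, 60G55, 90C26

\section{Introduction}

Competitive facility location, which goes back to \cite{hotelling}, is a classical source of Nash equilibrium problems with continuous variables. In this paper we consider the two-player game that Bueno, Haeser and Kolossoski \cite[Section 5.2]{bhk} use as the main application of their descent Newton method. There are customers at $z_1,\dots,z_N\in\R^n$, and customer $j$ is worth $b^i_j>0$ to player $i$. Each player opens a facility, and each customer picks one of the two with probability inversely proportional to the squared distance, which is Huff's rule \cite{huff} with exponent two. Thus, player $i$ solves
\begin{equation}\label{game}
\underset{x_i\in\R^n}{\text{Minimize}}\quad f_i(x_i,x_{\neg i}):=\sum_{j=1}^N\frac{b_j^i\|x_i-z_j\|^2}{\|x_i-z_j\|^2+\|x_{\neg i}-z_j\|^2},\qquad i=1,2.
\end{equation}
The case $x_1=x_2=z_j$, where the formula is undefined, is left aside in \cite{bhk}. We split that customer equally, as happens at every other point with $x_1=x_2$. By a {\it solution} we always mean a global Nash equilibrium in pure strategies.

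The experiments in \cite{bhk} take place on the line and in the plane, and they compare methods by their ability to find an equilibrium. However, the functions in \eqref{game} are not convex, so the usual existence theorems do not apply. It is then natural to ask whether a typical instance has a solution.

The classical theories point in different directions. When each customer goes to the nearest facility, the median is an equilibrium on the line \cite{black}, while in higher dimensions an equilibrium requires special symmetries \cite{plott}. For that rule, Tovey \cite{tovey} stressed that an equilibrium for a continuum of customers need not survive in a finite sample. Recent existence results for it, such as \cite{fournier} and \cite{frongillo}, require many players. When choices are probabilistic, enough randomness restores existence in logit models \cite{depalma}. Equilibria of Huff-type models in which the players also choose a quality are studied in \cite{saiz}.

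The closest result that we know is due to Coughlin and Nitzan \cite{coughlin}. They show that if choice probabilities are proportional to positive {\it concave} utilities, then both players choosing a maximizer of the sum of the logarithms of the utilities is an equilibrium. Their first-order condition is also ours, but the utility $\|x-z_j\|^{-2}$ is not concave and the conclusion may fail. We are not aware of earlier work on the probability that \eqref{game} has a solution.

In this paper we answer the question for customers forming a Poisson process in a ball. If the customers are replaced by their mean density, the center is an equilibrium in every dimension. For the actual customers, Table \ref{tab} shows what happens as their expected number grows.

\begin{table}[h]
\centering
\caption{Asymptotic probability that \eqref{game} has a solution}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
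Profits & $n=1$ & $n=2$ & $n\geq3$\\
\hline
All equal to one & $0$ & $p\in(0,1)$ & $1$\\
\hline
Random, not proportional & bounded away from $0$ and $1$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

Hence, the dimension acts in the opposite way to the nearest-facility model. With unit profits, the failure on the line is by a wide margin: the advantage of moving second has order exactly $N^{1/3}$. In the plane, a solution almost surely has both facilities on the same customer, which is the case left aside in \cite{bhk}. In dimension three or more there is a smooth non-degenerate solution, of the kind for which Newtonian methods are designed.

The paper is organized as follows. Section \ref{sec2} contains the deterministic facts about the game. In Section \ref{sec3} we introduce the random model and estimate its mean and its fluctuations. Section \ref{sec4} proves the entries of Table \ref{tab}. In Section \ref{sec5} we return to the instances of \cite{bhk}, and Section \ref{sec6} lists some open questions.

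{\bf Notation:} The opponent of player $i$ is $\neg i$. We write $\|\cdot\|$ for the $2$-norm, $B(x,r)$ for a closed ball, $B_r:=B(0,r)$, $|Z|$ for the Lebesgue measure of a set $Z$, and $\omega_n:=|B_1|$. The letter $C$ denotes constants that may change from line to line and never depend on the size of the instance. An event holds {\it with high probability} if its probability tends to one as that size grows.

\section{The Facility Location Game and Its Solutions}\label{sec2}

We have $f_i=\frac12\sum_jb^i_j+\frac12\Phi_i$, where
\[
\Phi_i(x,y):=\sum_{j=1}^Nb_j^i\,\kappa(x,y;z_j),\qquad \kappa(x,y;z):=\frac{\|x-z\|^2-\|y-z\|^2}{\|x-z\|^2+\|y-z\|^2},
\]
and $\kappa(z,z;z):=0$. The kernel $\kappa$ is antisymmetric in $(x,y)$ and invariant under similarities of $\R^n$. With $m:=(x+y)/2$ and $h:=(x-y)/2$, and wherever the expressions are defined,
\begin{equation}\label{forms}
\kappa(x,y;z)=\frac{2h^T(m-z)}{\|m-z\|^2+\|h\|^2}=\tanh\big(\log\|x-z\|-\log\|y-z\|\big).
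\end{equation}
Let $\Delta:=\|x-z\|+\|y-z\|$. For every partial derivative $\partial^\beta$ in $(x,y,z)$ we have
\begin{equation}\label{bounds}
|\kappa|\leq\min\left\{1,\frac{2\|x-y\|}{\Delta}\right\}\qquad\text{and}\qquad|\partial^\beta\kappa|\leq C_\beta\,\Delta^{-|\beta|},
\end{equation}
the latter because $\kappa$ is smooth and homogeneous of degree zero in $(x-z,y-z)\neq0$. For $n=1$ and $x\neq y$, \eqref{forms} also gives
\begin{equation}\label{dz}
|\partial_z\kappa(x,y;z)|\leq\frac{2|h|}{(m-z)^2+h^2}\leq\frac{4}{|x-y|}.
\end{equation}

If a ball contains all customers, projecting an outside point onto it brings that point strictly closer to each of them. Hence, it suffices to consider deviations inside the ball. If there are two distinct customers, every solution has both facilities in the ball. We use these facts without further mention.

When $b^1=b^2$, we write $\Phi:=\Phi_1=\Phi_2$. We say that $x$ {\it beats} $y$ if $\Phi(x,y)<0$, and that $y$ is {\it unbeaten} if no point beats it. The next fact is standard for symmetric constant-sum games.

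\begin{lemma}\label{unbeaten}
Suppose that $b^1=b^2$. Then $(x_1,x_2)$ is a solution if and only if $x_1$ and $x_2$ are both unbeaten.
\end{lemma}
{\bf Proof:} Each player can obtain $\Phi=0$ by copying the other. So, at a solution, $\Phi(x_1,x_2)\leq0$ and $\Phi(x_2,x_1)\leq0$. By antisymmetry both values are zero, and optimality says that both points are unbeaten. Conversely, if both points are unbeaten, then $\Phi(x_1,x_2)=0$ and no player can obtain less than zero.
\halmos

The dimension enters through the Laplacian of $\log\|x\|$, which is $(n-2)\|x\|^{-2}$.

\begin{proposition}\label{customer}
Fix $N\geq1$ and profits $b^1=b^2=b$.
\begin{itemize}
\item[i)] If $n=1$, every unbeaten point is a customer. If $n=2$, the same holds for almost every $(z_1,\dots,z_N)$.
\item[ii)] If $N\geq3$, then for almost every $(z_1,\dots,z_N)$, of any two customers one beats the other.
\end{itemize}
\end{proposition}
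{\bf Proof:} Suppose that $y$ is unbeaten and is not a customer, and let $U(x):=\sum_jb_j\log\|x-z_j\|$. By \eqref{forms},
\begin{equation}\label{potential}
\Phi(x,y)=U(x)-U(y)+O(\|x-y\|^3),
\end{equation}
so $\nabla U(y)=0$ and $\nabla^2U(y)$ is positive semidefinite. For $n=1$ this contradicts $U''(y)=-\sum_jb_j(y-z_j)^{-2}<0$.

For $n=2$ the function $U$ is harmonic, so $\nabla^2U(y)=0$. In complex notation, $G(y)=G'(y)=0$ for $G(w):=\sum_jb_j/(w-z_j)$. This is impossible if $N=1$. Otherwise, fix $z_1,\dots,z_{N-1}$, let $G_0$ be the sum of the first $N-1$ terms, and put $T(w):=w+b_N/G_0(w)$. The equation $G(y)=0$ gives $G_0(y)\neq0$ and $z_N=T(y)$. Then $G'(y)=0$ gives $G_0'(y)=G_0(y)^2/b_N$, that is, $T'(y)=0$. So $z_N$ is one of the finitely many critical values of the rational function $T$, and item (i) follows from Fubini's theorem.

For item (ii), if $z_1\neq z_2$ then $\Phi(z_1,z_2)$ is a non-constant real-analytic function of $z_3$, so it is non-zero almost everywhere. The other pairs are analogous.
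\halmos

The following two configurations will be used in our proofs.

\begin{example}\label{cycle}
On the line, place three customers at $-1$, one at $0$ and three at $1$, with unit profits. Since $\Phi(1,0)=\frac95+1-3<0$, the point $0$ is beaten. The function $\Phi(\cdot,1)$ vanishes at $-1$ and has derivative $-1$ there, so the point $1$ is beaten. By symmetry, so is $-1$. By Proposition \ref{customer}, every point of the line is beaten.
\end{example}

\begin{example}\label{square}
In the plane, place customers at $(\pm1,0)$ and $(0,\pm1)$, with unit profits, and let $\Sigma(w):=\Phi(w,0)$. With $t:=\|w\|^2$,
\[
\Sigma(w)=4-4(2+t)\left[\frac1{(2+t)^2-4w_1^2}+\frac1{(2+t)^2-4w_2^2}\right].
\]
For fixed $t$, the bracket is a convex function of $w_1^2\in[0,t]$, symmetric about $t/2$. Evaluating it at $0$ and at $t/2$, we obtain
\begin{equation}\label{sigma}
\frac{4t^3}{(2+t)(4+t^2)}\leq\Sigma(w)\leq\frac{4t^2}{4+2t+t^2}\leq\|w\|^4.
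\end{equation}
\end{example}

\section{Random Customers}\label{sec3}

This section describes the random model and proves the estimates needed later. By scale invariance, we may fix the density of customers and let the ball grow. The following assumption holds in this section and the next.

\begin{assump}\label{model}
The customers are the points of $\Pi\cap B_L$, where $\Pi$ is a Poisson process of unit intensity in $\R^n$ and $L\geq2$. The profits of the points of $\Pi$ are independent copies, independent of $\Pi$, of a pair $(b^1,b^2)$ of positive bounded random variables with $\E b^1=\E b^2=1$.
\end{assump}

The normalization of the means only rescales the objectives. We speak of {\it unit profits} if $b^1=b^2=1$, and of {\it unequal profits} if $\Prob(b^1\neq b^2)>0$. The expected number of customers is $\omega_nL^n$, and $P_L$ denotes the probability that \eqref{game} has a solution. For a given number of customers this event is semialgebraic, hence measurable.

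Let $\Pi_i$ be the measure that gives each point of $\Pi$ its profit to player $i$, and let $\tPi_i:=\Pi_i-dz$. Then $\Phi_i=\bar\Phi+W_i$, where
\[
\bar\Phi(x,y):=\int_{B_L}\kappa(x,y;z)\,dz,\qquad W_i(x,y):=\int_{B_L}\kappa(x,y;z)\,d\tPi_i(z).
\]
For unit profits we drop the index $i$. We use two standard formulas \cite[Chapter 4]{last}. The first is $\E(\int\psi\,d\tPi_i)^2=\E[(b^i)^2]\int\psi^2dz$. The second is Mecke's formula: for measurable $\psi\geq0$,
\begin{equation}\label{mecke}
\E\sum\psi(z_1,\dots,z_k,\Pi)=\int\E\,\psi\big(z_1,\dots,z_k,\Pi\cup\{z_1,\dots,z_k\}\big)\,dz_1\cdots dz_k,
\end{equation}
where the sum runs over the $k$-tuples of distinct points of $\Pi$.

Our first lemma shows that, on average, the facility closer to the center wins.

\begin{lemma}\label{mean}
For distinct $x,y\in B_L$,
\[
\bar\Phi(x,y)=L^{n-2}\,q(x/L,y/L)\,\big(\|x\|^2-\|y\|^2\big),
\]
where $q$ does not depend on $L$, $q\geq\omega_n/4$, $q$ is smooth near $B_{1/2}\times B_{1/2}$, and $q(0,0)=\omega_n/2$.
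\end{lemma}
{\bf Proof:} By scaling, let $L=1$. Put $a:=1+\|m\|^2+\|h\|^2=1+(\|x\|^2+\|y\|^2)/2$, so that $2\|m\|<a\leq2$. By \eqref{forms}, $\kappa=-h^T\nabla_z\log(\|m-z\|^2+\|h\|^2)$. The divergence theorem and the series of the logarithm give
\[
\bar\Phi(x,y)=-\int_{\partial B_1}h^Tz\,\log(a-2m^Tz)\,d\sigma(z)=h^Tm\sum_{k\text{ odd}}\frac{2^k\mu_{k+1}\|m\|^{k-1}}{k\,a^k}.
\]
Here $\mu_k$ is the integral over the sphere of the $k$-th power of one coordinate, so $\mu_2=\omega_n$. Since $4h^Tm=\|x\|^2-\|y\|^2$, we take $q$ to be one quarter of the series. Its terms are non-negative, the first one is $\omega_n/(2a)$, and it is analytic where $\|m\|<1$.
\halmos

All uniform bounds on the fluctuations, except those special to the line, come from the next lemma.

\begin{lemma}\label{sobolev}
Let $Q\subset\mathcal O\subset\R^d$, with $Q$ compact and $\mathcal O$ open and bounded, and let $Z\subset\R^n$ be a bounded Borel set. Suppose that $\phi(u,z)$ is smooth in $u\in\mathcal O$ and that $|\partial_u^\beta\phi(u,z)|\leq\eta(z)$ on $\mathcal O\times Z$ for $|\beta|\leq d+2$, with $\eta$ bounded. Then
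\[
\E\left\|\int_Z\phi(\cdot,z)\,d\tPi_i(z)\right\|_{C^2(Q)}^2\leq C\int_Z\eta(z)^2dz,
\]
where $C$ depends only on $Q$, $\mathcal O$ and the law of the profits.
\end{lemma}
{\bf Proof:} By Sobolev's inequality, the squared $C^2(Q)$ norm is at most a constant times the sum of the squared $L^2(\mathcal O)$ norms of the derivatives of order at most $d+2$. It remains to differentiate under the integral and apply the variance formula at each $u$.
\halmos

As a first consequence, the center beats all points that are not close to it.

\begin{lemma}\label{local}
Suppose that profits are unit, $n\leq2$ and $\rho\geq1$. Then
\[
\Phi(y,0)\geq\frac{\omega_n}8L^{n-2}\rho^2\quad\text{whenever }\rho\leq\|y\|\leq L,
\]
except with probability at most $CL^2\rho^{-3}$ if $n=1$, and at most $C\rho^{-2}\log L$ if $n=2$.
\end{lemma}
{\bf Proof:} For $r>0$, apply Lemma \ref{sobolev} to $\kappa(ru,0;z)$ with $\frac12<\|u\|<3$. Here $\Delta\geq(r+\|z\|)/3$, so \eqref{bounds} gives
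\begin{equation}\label{annulus}
\E\sup_{r\leq\|y\|\leq2r}W(y,0)^2\leq C\int_{B_L}\frac{r^2\,dz}{(r+\|z\|)^2}.
\end{equation}
This is at most $Cr$ if $n=1$, and at most $Cr^2\log L$ if $n=2$ and $r\geq1$. On the part of this annulus inside $B_L$, Lemma \ref{mean} gives $\bar\Phi(y,0)\geq\frac{\omega_n}4L^{n-2}r^2$. The result follows from Chebyshev's inequality, summed over $r=2^l\rho$, $l\geq0$.
\halmos

Finally, we need a deterministic criterion for the case where the players are drawn to different points. Given a length $s>0$ and points $c_1,c_2$, define $\Psi_i$ and $e_i$ on $B_{L/s}\times B_{L/s}$ by
\begin{equation}\label{rescaled}
\Psi_i(x,y):=\frac{\Phi_i(sx,sy)}{L^{n-2}s^2}=q\Big(\frac{sx}L,\frac{sy}L\Big)\big(\|x\|^2-\|y\|^2\big)-\omega_nc_i^T(x-y)+e_i(x,y),
\end{equation}
where the first term on the right is read as zero when $x=y$.

\begin{lemma}\label{targets}
For every $A\geq2$ and $\delta\in(0,1)$ there is $\epsilon_0>0$ with the following property. Suppose that $s\leq\epsilon_0L$, $\|c_1-c_2\|\geq3\delta$ and, for $i=1,2$, $\|c_i\|\leq A-1$ and
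\begin{itemize}
\item[a)] $\|\nabla^2_{xx}e_i(x,y)\|\leq\epsilon_0$ for $x,y\in B_A$ with $\|x-y\|\geq\delta$;
\item[b)] $|e_i(x,y)|\leq\epsilon_0(1+\|x\|^2)$ for $x\in B_{L/s}$ and $y\in B_A$.
\end{itemize}
Then \eqref{game} has a solution with $x_1\neq x_2$.
\end{lemma}
{\bf Proof:} As $\epsilon_0\to0$, the first term in \eqref{rescaled} tends to $\frac{\omega_n}2(\|x\|^2-\|y\|^2)$ in $C^2$ on bounded sets. Restrict player $i$ to $B(c_i,\delta)$. These balls are at distance at least $\delta$. So, by (a), for small $\epsilon_0$ each objective is continuous and is convex in the player's own variable. Such a game on compact convex sets has a Nash equilibrium \cite{debreu}.

It is an equilibrium of the full game if $\Psi_i(x,y)>\Psi_i(c_i,y)$ for all $y\in B_A$ and $x\in B_{L/s}\setminus B(c_i,\delta)$. By (b) and $q\geq\omega_n/4$, there is $A'$, independent of the small number $\epsilon_0$, such that this holds for $\|x\|\geq A'$. For $\|x\|\leq A'$, the difference of the two sides is $\frac{\omega_n}2\|x-c_i\|^2$ plus an error that tends to zero uniformly with $\epsilon_0$.
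\halmos

\section{Existence Analysis}\label{sec4}

In this section we prove our main results. We treat the line and the plane with unit profits, then higher dimensions, and finally unequal profits.

\subsection{The line}

With unit profits, $\Phi(y,x)$ is the expected number of customers served at $x$ minus the expected number served at $y$. Thus,
\[
V:=\inf_y\sup_x\Phi(y,x)\geq0
\]
is the advantage of moving second. By Lemma \ref{unbeaten}, $V=0$ if there is a solution. We first thicken Example \ref{cycle}.

\begin{lemma}\label{pattern}
There exist $\ell\geq3$ and $\delta_0>0$ with the following property. Let $D:=4\ell$, and place $3k$, $k$ and $3k$ points in $I_1:=[-\ell,1-\ell]$, $I_2:=[0,1]$ and $I_3:=[\ell,\ell+1]$, respectively. If $\Gamma(x,y)$ is the sum of $\kappa(x,y;z)$ over these points, then:
\begin{itemize}
\item[i)] for each $y\in[-D,D]$ there is $x\in[-D,D]$, depending only on $y$, with $|x-y|\geq1$ and $\Gamma(x,y)\leq-\delta_0k$;
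\item[ii)] $\Gamma(x,y)\geq k$ whenever $y\in[0,1]$ and $|x|>D$.
\end{itemize}
\end{lemma}
{\bf Proof:} In Example \ref{cycle}, every point is beaten by a point of $[-1,1]$, and $\Phi$ is continuous off the diagonal. By compactness, there are $d_0,\delta_0>0$ such that every $y\in[-4,4]$ admits $x\in[-1,1]$ with $|x-y|\geq d_0$ and $\Phi(x,y)\leq-2\delta_0$. Dilate the example by $\ell$ and take $k$ copies of it. By \eqref{dz}, moving each of the $7k$ points by at most one changes the sum by at most $28k/(d_0\ell)$. This gives item (i) for large $\ell$. In item (ii), each point $z$ satisfies $|x-z|\geq3\ell-1\geq2(\ell+1)\geq2|y-z|$, so it contributes at least $3/5$.
\halmos

The idea is now to insert this pattern near an almost unbeaten point. At length scale $r$ this needs only $O(\sqrt r)$ new customers, which changes probabilities by a bounded factor, and different scales lead to different values of $V$. Local modification arguments of this kind are standard in percolation \cite{burton}, and the exponent is that of cube root asymptotics \cite{kim}.

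\begin{theorem}\label{line}
Let $n=1$ and suppose that profits are unit. For all $\lambda\geq1$ and all integers $J\geq1$ with $4^J\leq L^{1/3}$,
\[
\Prob\big(V>\lambda L^{1/3}\big)\leq C\lambda^{-3/2}\qquad\text{and}\qquad\Prob\big(V<4^{-J}L^{1/3}\big)\leq\frac CJ,
\]
with an absolute constant $C$. In particular, $P_L\leq C/\log L$.
\end{theorem}
{\bf Proof:} For the first bound, use Lemma \ref{local} with $\rho=\sqrt\lambda L^{2/3}$. Since $\bar\Phi(x,0)\geq0$, except with probability $C\lambda^{-3/2}$ we have $V\leq\sup_x\Phi(0,x)\leq\sup_{|x|\leq\rho}|W(x,0)|$. Summing \eqref{annulus} over $r=2^{-l}\rho$, the last supremum has second moment at most $C\rho$, and Chebyshev's inequality applies.

For the second bound we may assume that $L$ is large. Put
\[
v_l:=2^l4^{-J}L^{1/3}\geq1,\qquad r_l:=v_l^2\quad(l\geq0),\qquad\rho:=2^JL^{2/3}\leq L^{5/6}.
\]
For $0\leq j\leq J$, divide $[-\rho,\rho)$ into {\it cells} $[c,c+r_j)$ of level $j$. These partitions are nested, and there are $2\cdot32^J$ cells of level $0$. The {\it window} of a cell is $[c-Dr_j,c+Dr_j]$, which lies in $B_{L/2}$. Given a constant $M$, call the cell {\it regular} if
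\begin{itemize}
\item $|\Phi(x,y)|\leq Mv_j$ for all $x,y$ in its window with $|x-y|\geq r_j$, and
\item each of the intervals $c+r_jI_1$, $c+r_jI_2$, $c+r_jI_3$ has at most $r_j+Mv_j$ customers.
\end{itemize}

{\it Step 1.} We claim that, for an absolute constant $M$ and except with probability $2^{1-J}$, every point of $[-\rho,\rho)$ lies in regular cells at $J/2$ or more of the levels $1,\dots,J$.

Fix a cell $[c_0,c_0+r_0)$. Define $S$ by $S(0)=0$ and $S(t')-S(t)=\tPi((c_0+t,c_0+t']\cap B_L)$ for $t<t'$. With $r_{-1}:=0$, let
\[
\xi_l:=\frac1{v_l}\max_{\pm}\sup_{r_{l-1}\leq t\leq r_l}|S(\pm t)-S(\pm r_{l-1})|,\qquad\zeta_j:=\sum_{l\geq0}2^{-|l-j|}\xi_l.
\]
The $\xi_l$ are independent. A centered Poisson variable $X$ of variance at most $v^2$, with $v\geq1$, satisfies $\E e^{\pm X/v}\leq e$. So Doob's $L^2$ inequality gives $\E e^{\xi_l}\leq16e$. Now, $\frac13\sum_{j=1}^J\zeta_j$ is a combination of the $\xi_l$ with coefficients in $[0,1]$ whose sum is at most $J$. By Jensen's and Markov's inequalities,
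\[
\Prob\Big(\sum_{j=1}^J\zeta_j>30J\Big)\leq(16e)^Je^{-10J}\leq64^{-J}.
\]
Hence, except with probability $2^{1-J}$, every cell of level $0$ has $\zeta_j\leq60$ for at least $J/2$ levels $j\in\{1,\dots,J\}$.

Let us show that, for such $j$, the cell of level $j$ containing $c_0$ is regular. We have
\begin{equation}\label{Sbound}
|S(t)|\leq\sum_{l\geq0:\ r_{l-1}<|t|}v_l\xi_l.
\end{equation}
This is at most $Cv_j\zeta_j$ for $|t|\leq(D+1)r_j$, which bounds the three counts. For $x,y$ in the window with $|x-y|\geq r_j$, \eqref{dz} gives $|\partial_z\kappa(x,y;c_0+t)|\leq Cr_j/(r_j^2+t^2)$. Integrating by parts and using \eqref{Sbound},
\[
|W(x,y)|\leq C\int_\R\frac{r_j|S(t)|}{r_j^2+t^2}\,dt\leq C\sum_{l\geq0}v_l\xi_l\min\Big\{1,\frac{r_j}{r_l}\Big\}=Cv_j\zeta_j.
\]
Finally, Lemma \ref{mean} gives $|\bar\Phi(x,y)|\leq Cr_j\rho/L\leq Cv_j$, because $v_j\rho\leq L$. This proves the claim.

{\it Step 2.} For a cell $[c,c+r_j)$ of level $j\geq1$, let $\mathcal A_{j,c}$ be the event that it is regular and contains a point $y$ with
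\begin{equation}\label{good}
\sup_x\Phi(y,x)<v_0.
\end{equation}
If $V<v_0$, some $y\in B_L$ satisfies \eqref{good}. Since $\rho^2/(4L)\geq v_0$, Lemma \ref{local} shows that $|y|<\rho$, except with probability $C8^{-J}$. Thus, by Step 1,
\begin{equation}\label{count}
\frac J2\big(\Prob(V<v_0)-C2^{-J}\big)\leq\sum_{j,c}\Prob(\mathcal A_{j,c}).
\end{equation}
It remains to bound the right-hand side by an absolute constant.

{\it Step 3.} Let $\Lambda:=\max\{2,(M+1)/\delta_0\}$ and $k:=\lceil\Lambda v_j\rceil$. Take a configuration in $\mathcal A_{j,c}$, with $y$ as in \eqref{good}, and add $3k$, $k$ and $3k$ customers anywhere in the three intervals of the cell. Let $\Phi'$ and $V'$ refer to the new configuration. We apply Lemma \ref{pattern} after the change of variable $z\mapsto c+r_jz$.

If $x$ is outside the window, item (ii) and \eqref{good} give $\Phi'(x,y)>k-v_0\geq v_j$. If $x$ is inside the window, item (i) and regularity give a point $x'$ with $\Phi'(x,x')\geq\delta_0k-Mv_j\geq v_j$. So $V'\geq v_j$. On the other hand, $V'\leq v_0+7k$, since $|\kappa|\leq1$. Therefore, with $M':=M+7\Lambda+8$, the new configuration belongs to the event $\mathcal A'_{j,c}$ defined by the following conditions:
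\begin{itemize}
\item[a)] $v_j\leq V\leq M'v_j$;
\item[b)] some point of the cell beats every point outside its window;
\item[c)] each of the three intervals has at most $r_j+M'v_j$ customers.
\end{itemize}
Integrate over the positions of the $7k$ added customers. By \eqref{mecke} and (c),
\[
r_j^{7k}\,\Prob(\mathcal A_{j,c})\leq(r_j+M'v_j)^{7k}\,\Prob(\mathcal A'_{j,c}).
\]
As $k\leq(\Lambda+1)v_j$, it follows that $\Prob(\mathcal A_{j,c})\leq e^{7M'(\Lambda+1)}\Prob(\mathcal A'_{j,c})$.

Each configuration belongs to a bounded number of the events $\mathcal A'_{j,c}$. Indeed, (a) allows at most $1+\log_2M'$ values of $j$. For a given $j$, two cells satisfying (b) have $|c-c'|\leq(D+1)r_j$, since otherwise two points would beat each other. So the sum in \eqref{count} is bounded, which proves the second bound. The estimate for $P_L$ follows by taking $J$ as large as allowed.
\halmos

At every pair $(x_1,x_2)$, one of the players has $\Phi(x_i,x_{\neg i})\geq0$ and is therefore at least $V/2$ above the infimum of $f_i(\cdot,x_{\neg i})$. So Theorem \ref{line} also rules out, with high probability, approximate equilibria with error $o(L^{1/3})$.

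\subsection{The plane}

For $n=2$, distant customers contribute to $\Phi$ a random linear term whose variance grows like $\log L$. This is the divergence that restricts the gravitational field of \cite{cppr} to dimensions three and higher. We remove the linear term by setting
\[
\chi(x,y;z):=\kappa(x,y;z)+{\bf 1}_{\{\|z\|>1\}}\frac{(x-y)^Tz}{\|z\|^2},\qquad R_Z(w):=\int_Z\chi(w,0;z)\,d\tPi(z)
\]
for bounded Borel sets $Z$. By \eqref{forms}, if $\|z\|>1$ then $\chi$ and its gradient in $(x,y)$ vanish at $x=y=0$. Almost surely, $R_Z$ belongs to the Banach space $\mathcal X$ of continuous functions $\phi$ with $\phi(0)=0$ and $\phi(w)=o(\|w\|^2)$ at infinity, with norm $\|\phi\|_*:=\sup_w|\phi(w)|/(1+\|w\|^2)$.

\begin{lemma}\label{limit}
There is a random element $R$ of $\mathcal X$, with $\E\|R\|_*^2<\infty$, such that $\E\|R-R_Z\|_*^2\leq Ca^{-2}$ whenever $Z\supset B_a$ and $a\geq1$. Moreover, $R-R_{B_1}$ is determined by $\Pi\setminus B_1$.
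\end{lemma}
{\bf Proof:} Since $|\kappa|\leq1$, we have $\E\|R_{B_1}\|_*^2<\infty$. It suffices to prove that $\E\|R_Z\|_*^2\leq Ca^{-2}$ when $Z\cap B_a=\emptyset$, for then $R$ can be taken as the mean-square limit of $R_{B_a}$. For such $Z$, Taylor's formula gives $\|R_Z\|_*\leq\sup_w\|\nabla^2R_Z(w)\|$. Apply Lemma \ref{sobolev} to the entries of $\nabla^2_{xx}\kappa(ru,0;z)$, first with $r=a$ and $Q=B_1$, and then with $r=2^la$, $l\geq0$, and $Q=\{1\leq\|u\|\leq2\}$. By \eqref{bounds}, in all cases we may take $\eta(z)=C(r+\|z\|)^{-2}$, so $\int\eta^2\leq Cr^{-2}$. Summing over $r$ gives the result.
\halmos

We can now describe the limit of $P_L$. Let
\[
\Theta(w):=1+\frac\pi2\|w\|^2+R(w),\qquad K:=\{F\in\R^2:\ \Theta(w)+F^Tw\geq0\text{ for all }w\in\R^2\}.
\]
The convex set $K$ consists of the linear terms under which a customer at the origin remains unbeaten. The constant $1$ is the contribution of that customer.

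\begin{theorem}\label{plane}
Let $n=2$ and suppose that profits are unit. Then
\[
\lim_{L\to\infty}P_L=p:=\frac{\E|K|}{\pi^2},\qquad\text{and}\qquad0<p<1.
\]
Almost surely, if there are at least three customers, there is at most one solution, and it has both facilities on the same customer.
\end{theorem}
{\bf Proof:} The last statement follows from Lemma \ref{unbeaten} and Proposition \ref{customer}.

{\it Step 1.} For $|\epsilon|<1$, let $K_\epsilon$ be the set of $F$ such that $\Theta(w)+F^Tw\geq-\epsilon(1+\|w\|^2)$ for all $w\in\R^2$. Let $K'_\epsilon\supset K_\epsilon$ be defined by requiring this only for $w\in\Pi$, and put $K':=K'_0$. Taking $\|w\|=1$, we see that $K_\epsilon$ lies in a ball of radius $C(1+\|R\|_*)$. Clearly $K=\bigcap_{\epsilon>0}K_\epsilon$.

If $F$ is interior to $K$, the continuous function $(\Theta(w)+F^Tw)/(1+\|w\|^2)$ is positive everywhere and tends to $\pi/2$ at infinity. So $F\in K_{-\epsilon}$ for some $\epsilon>0$. The same argument, on the closed set $\Pi$, applies to $K'$. Boundaries of convex sets have measure zero, so dominated and monotone convergence give
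\begin{equation}\label{areas}
\E|K_{\pm\epsilon}|\to\E|K|<\infty\qquad\text{and}\qquad\E|K'_{-\epsilon}|\to\E|K'|\qquad\text{as }\epsilon\downarrow0.
\end{equation}

{\it Step 2.} Let $\rho:=\log L$. By Lemma \ref{local}, $P_L$ differs by $o(1)$ from the expected number of unbeaten customers in $B_\rho$. By \eqref{mecke} and the translation invariance of $\Pi$,
\begin{equation}\label{palm}
P_L=\int_{B_\rho}\Prob\big(\Theta_y\geq0\text{ on }B_L-y\big)\,dy+o(1),
\end{equation}
where
\[
\Theta_y(w):=1+\bar\Phi(y+w,y)+F_y^Tw+R_{B_L-y}(w),\qquad F_y:=-\int_{(B_L-y)\setminus B_1}\frac z{\|z\|^2}\,d\tPi(z).
\]
The variance formula gives $\E\|F_0\|^2\leq C\log L$ and $\E\|F_y-F_0\|^2\leq C\rho/L$.

Fix $\epsilon\in(0,1/10)$. For $y\in B_\rho$, let $\mathcal G_y$ be the event that
\[
\|F_y-F_0\|+\|R_{B_L-y}-R\|_*\leq\frac\epsilon2\quad\text{and}\quad|F_0^Tw|+|R(w)|\leq\epsilon\|w\|^2\ \text{ for }\|w\|\geq\sqrt L.
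\]
Its complement has probability $O(L^{-1/3})$, uniformly in $y$. This follows from Chebyshev's inequality and Lemma \ref{limit}. For the term $|R(w)|$, take $a=L^{1/6}$ and use $|R_{B_a}(w)|\leq(1+\|w\|)(\#(\Pi\cap B_a)+\pi a^2)$.

On $\mathcal G_y$, and for large $L$, we compare $\Theta_y$ with $\hat\Theta_y(w):=\Theta(w)+(\pi y+F_0)^Tw$. By Lemma \ref{mean}, $\bar\Phi(y+w,y)=q\cdot(\|w\|^2+2y^Tw)$. If $\|w\|\leq\sqrt L$, then $|q-\pi/2|\leq CL^{-1/2}$, and so
\[
|\Theta_y(w)-\hat\Theta_y(w)|\leq\epsilon(1+\|w\|^2).
\]
If $\|w\|\geq\sqrt L$, the quadratic terms dominate. Namely, $\hat\Theta_y(w)>0$, and $q\geq\pi/4$ gives $\Theta_y(w)>0$ for $w\in B_L-y$. Therefore, on $\mathcal G_y$,
\begin{align}
\pi y+F_0\in K_{-\epsilon}\ &\Longrightarrow\ \Theta_y\geq0\text{ on }B_L-y\ \Longrightarrow\ \pi y+F_0\in K_\epsilon,\label{sandwich}\\
\pi y+F_0\in K'_{-\epsilon}\ &\Longrightarrow\ \Theta_y\geq0\text{ on }\Pi\cap(B_L-y).\label{sandwich2}
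\end{align}
Integration in $y$ eliminates the divergent term $F_0$. Indeed, $F_0/\rho\to0$ in probability, so for each of the three random sets $Y=K_{-\epsilon},K_\epsilon,K'_{-\epsilon}$,
\begin{equation}\label{fubini}
\int_{B_\rho}\Prob(\pi y+F_0\in Y)\,dy=\frac{\E|Y\cap B(F_0,\pi\rho)|}{\pi^2}\longrightarrow\frac{\E|Y|}{\pi^2}.
\end{equation}
Since $\rho^2L^{-1/3}\to0$, relations \eqref{areas}, \eqref{palm}, \eqref{sandwich} and \eqref{fubini} show that $P_L\to p$.

Similarly, the integral over $B_\rho$ of the probability of the right-hand side of \eqref{sandwich2} is the expected number of customers in $B_\rho$ that no other {\it customer} beats. By item (ii) of Proposition \ref{customer}, this is at most $1+o(1)$. Hence,
\begin{equation}\label{atmostone}
\E|K'|\leq\pi^2.
\end{equation}

{\it Step 3.} Since $K\subset K'$, by \eqref{atmostone} it remains to show that $0<|K|<|K'|$ with positive probability. Condition on $\Pi\setminus B_1$, and write
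\[
\Theta(w)=1+g(w)+\sum_{z\in\Pi\cap B_1}\kappa(w,0;z).
\]
The function $g$ is now fixed and continuous, with $g(0)=0$ and $g(w)/\|w\|^2\to\pi/2$ at infinity. Let $M$ be a positive integer. With positive probability, $\Pi\cap B_1$ consists of $M$ points in a prescribed small neighborhood of each of $(\pm\frac12,0)$ and $(0,\pm\frac12)$. By \eqref{bounds}, $\|\nabla_z\kappa(w,0;z)\|\leq C/\|z\|$ for all $w$. So the neighborhoods can be chosen disjoint from $B_{1/4}$ and such that
\[
|\Theta(w)-1-g(w)-M\Sigma(2w)|\leq\tfrac14\quad\text{for all }w.
\]
For large $M$, depending on $g$, the bounds \eqref{sigma} have three consequences.

First, $\Theta\geq\frac12$ everywhere. As $\Theta$ grows quadratically, $K$ contains a neighborhood of the origin. Second, $\Theta\leq18$ on the circle $\|w\|=M^{-1/4}$, so $K\subset B_{18M^{1/4}}$. Third, for an absolute constant $c>0$ we have $\Theta(w)\geq\|w\|^2+cM\geq2\sqrt{cM}\|w\|$ outside $B_{1/4}$, and in particular on $\Pi$. So $K'\supset B_{2\sqrt{cM}}$. For large $M$ we obtain $0<|K|<|K'|$.
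\halmos

\subsection{Higher dimensions}

For $n\geq3$ the second derivatives of $\kappa$ are integrable in $z$. As a result, the convexity of the mean near the center passes to the sample. The next theorem allows any profits satisfying Assumption \ref{model}.

\begin{theorem}\label{space}
If $n\geq3$, then $P_L\to1$. With high probability there is a solution near which $f_1$ and $f_2$ are smooth, at which $\nabla^2_{x_ix_i}f_i$ is positive definite for $i=1,2$, and at which the Jacobian of the first-order conditions is non-singular.
\end{theorem}
{\bf Proof:} Fix $\delta\in(0,1)$ and let $\rho:=L^{-1/4}$. With high probability $B_{2\rho}$ contains no customer. In that case $\Delta\geq\|z\|/2$ for all customers $z$, all $y\in B_\rho$ and all $x$. By \eqref{bounds}, for $(x,y)\in B_{\delta L}\times B_\rho$ and large $L$, the Hessian in $(x,y)$ satisfies
\[
\|\nabla^2\kappa(x,y;z)-\nabla^2\kappa(0,0;z)\|\leq C\min\Big\{\frac1{\|z\|^2},\frac{\delta L}{\|z\|^3}\Big\}\leq\frac{C\sqrt{\delta L}}{\|z\|^{5/2}}.
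\]
Since $n\geq3$, the integral of the last expression over $B_L$ is $C\sqrt\delta L^{n-2}$. By Markov's inequality, except with probability $C\sqrt\delta+o(1)$,
\begin{equation}\label{osc}
L^{2-n}\|\nabla^2\Phi_i(x,y)-\nabla^2\Phi_i(0,0)\|\leq\frac{\omega_n}8\quad\text{on }B_{\delta L}\times B_\rho,\quad i=1,2.
\end{equation}
By \eqref{forms}, at $x=y=0$ we have
\[
\nabla_x\kappa=-\frac z{\|z\|^2},\qquad\nabla^2_{xx}\kappa=\frac I{\|z\|^2}-\frac{2zz^T}{\|z\|^4},\qquad\nabla^2_{xy}\kappa=0.
\]
The middle expression is integrable on $B_1$, with integral $\omega_nI$. After rescaling $B_L$ to $B_1$, the law of large numbers gives $L^{2-n}\nabla^2_{xx}\Phi_i(0,0)\to\omega_nI$ in probability. Also, $\nabla_x\Phi_i(0,0)$ has mean zero and second moment at most $CL^{n-2}$.

Let $G(x_1,x_2):=L^{2-n}(\nabla_x\Phi_1(x_1,x_2),\nabla_x\Phi_2(x_2,x_1))$. We have shown that $\|G(0,0)\|/\rho\to0$ in probability. By \eqref{osc}, except with probability $C\sqrt\delta+o(1)$, the Jacobian of $G$ is within $\omega_n/2$ of $\omega_nI$ on the ball of radius $\rho$ in $\R^{2n}$. Then $u\mapsto u-G(u)/\omega_n$ is a contraction of this ball into itself, and $G$ has a unique zero $(x_1^*,x_2^*)$ in it.

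Again by \eqref{osc}, $\Phi_i(\cdot,x^*_{\neg i})$ is strongly convex on $B_{\delta L}$. So $x_i^*$ minimizes it there, with value at most $\Phi_i(x^*_{\neg i},x^*_{\neg i})=0$. For $\delta L\leq\|x\|\leq L$ and $y\in B_\rho$, Lemma \ref{mean} gives $\bar\Phi(x,y)\geq\omega_n\delta^2L^n/8$ for large $L$. After division by $L$, these pairs lie in a fixed compact set off the diagonal. So Lemma \ref{sobolev}, with constant $\eta$, shows that the supremum of $|W_i|$ over them has second moment $O(L^n)$. Thus $\Phi_i>0$ there with high probability, and $(x_1^*,x_2^*)$ is a solution with the stated properties. It remains to let $\delta\to0$.
\halmos

\subsection{Unequal profits}

When the players value the customers differently, the fluctuations push them towards different points. In the plane these points are about $\sqrt{\log L}$ apart. This is much more than the spacing of the customers, so individual customers cease to matter.

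\begin{theorem}\label{unequal}
Suppose that profits are unequal.
\begin{itemize}
\item[i)] If $n=2$, then $P_L\to1$. With high probability there is a solution with $x_1\neq x_2$.
\item[ii)] If $n=1$, then $0<\liminf_{L\to\infty}P_L\leq\limsup_{L\to\infty}P_L<1$.
\end{itemize}
\end{theorem}
{\bf Proof:} For item (i), take $s:=\sqrt{\log L}$. Then \eqref{rescaled} holds with
\[
c_i:=\frac1{\pi s}\int_{B_L\setminus B_s}\frac z{\|z\|^2}\,d\tPi_i(z),\qquad e_i(x,y)=\frac1{s^2}\int_{B_L}\chi(x,y;z/s)\,d\tPi_i(z).
\]
The $c_i$ have bounded second moments. The difference $c_1-c_2$ is a centered Poisson sum with terms $O(s^{-2})$, and its covariance tends to $\pi^{-1}\E[(b^1-b^2)^2]I$. By the central limit theorem it has a non-degenerate Gaussian limit. So, for suitable $A$ and $\delta$ and all large $L$, the conditions on $c_1,c_2$ in Lemma \ref{targets} hold with probability as close to one as we wish. It remains to check (a) and (b) with high probability. We write $u:=z/s$ and consider three regions.

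On a compact set of pairs $(x,y)$ off the diagonal, \eqref{bounds} and Taylor's formula bound $\chi(x,y;u)$ and each of its derivatives in $(x,y)$ by $C(1+\|u\|)^{-2}$. By Lemma \ref{sobolev}, the $C^2$ norm of $e_i$ on this set has second moment $O(s^{-2})$. This gives (a), and it gives (b) on any such set.

Next, let $y\in B_A$ and $r\leq\|x\|\leq2r$, with $r\geq4A$. We have
\[
\chi(x,y;u)=\chi(x/r,y/r;u/r)+{\bf 1}_{\{1<\|u\|\leq r\}}\frac{(x-y)^Tu}{\|u\|^2}.
\]
Lemma \ref{sobolev}, in the variables $(x/r,y/r)$, gives $\E\sup e_i^2\leq Cs^{-2}r^2\log r$ on this region. Dividing by $r^4$ and summing over $r=2^l\cdot4A$, we obtain (b) for $\|x\|\geq4A$.

Finally, let $y\in B_A$ and $\|x-y\|\leq\tau\leq1$. For $\|u\|>3A$ the bounds of the first region remain valid across the diagonal, so this part of the integral tends to zero uniformly, in probability. For $\|u\|\leq3A$, \eqref{bounds} gives $|\chi|\leq3\sqrt\tau$ if $\|u-y\|\geq\sqrt\tau$, and $|\chi|\leq2$ otherwise. Cover $B_{3A}$ by a finite grid of squares of side $\sqrt\tau$. With high probability, the measure $s^{-2}(\Pi_i+dz)$, in the variable $u$, gives each square a mass of at most $3\tau$. So this part of the integral is at most $CA^2\sqrt\tau$. Choosing $\tau$ small completes the proof of (b) and of item (i).

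For item (ii), take $s:=L^{2/3}$. Define $S_i$ by $S_i(0)=0$ and $S_i(t')-S_i(t)=s^{-1/2}\tPi_i((st,st']\cap B_L)$ for $t<t'$. Integration by parts gives
\[
\Psi_i(x,y)=q\Big(\frac{sx}L,\frac{sy}L\Big)(x^2-y^2)+\mathcal IS_i(x,y),\qquad\mathcal IS(x,y):=-\int_\R\partial_z\kappa(x,y;t)S(t)\,dt.
\]
Suppose that $|S(t)|\leq\epsilon(1+|t|^{3/4})$ for all $t$. Then \eqref{dz} gives
\begin{equation}\label{operator}
|\mathcal IS(x,y)|\leq C_0\epsilon(1+|x|+|y|)
\end{equation}
with an absolute constant $C_0$. Moreover, by \eqref{bounds}, $\partial_x^2\mathcal IS=O(\epsilon)$ on compact sets off the diagonal.

We claim that, for all $\epsilon>0$ and all bounded continuous $\sigma_1,\sigma_2$ vanishing at $0$, the event
\begin{equation}\label{tube}
|S_i(t)-\sigma_i(t)|\leq\epsilon(1+|t|^{3/4})\quad\text{for all }t\in\R,\ i=1,2,
\end{equation}
has probability bounded away from zero for large $L$. Choose $T$ with $4\sup|\sigma_i|\leq\epsilon T^{3/4}$. By Doob's inequality on dyadic intervals, we may enlarge $T$ so that, with probability at least $1/2$, we have $|S_i(\pm t)-S_i(\pm T)|\leq\epsilon t^{3/4}/2$ for all $t\geq T$ and both $i$. This event is independent of the paths on $[-T,T]$. There, by Donsker's theorem, $(S_1,S_2)$ converges to a two-sided Brownian motion with covariance matrix $(\E[b^ib^{i'}])_{i,i'}$. This matrix is non-singular because profits are unequal. So the limit stays within distance less than $\epsilon$ of $(\sigma_1,\sigma_2)$ on $[-T,T]$ with positive probability, and the claim follows.

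To obtain a solution, let $\sigma_1=-\sigma_2$ have derivative $H{\bf 1}_{[H,H+1]}$. Then $\mathcal I\sigma_1=H\int_H^{H+1}\kappa(x,y;t)\,dt$ tends to $-(x-y)$ in $C^2$ on bounded sets as $H\to\infty$. By \eqref{bounds}, also $|\mathcal I\sigma_1|\leq4|x-y|$ for $|y|\leq2$ and $H\geq4$. Hence, for large $H$, small $\epsilon$ and large $L$, the event \eqref{tube} implies the hypotheses of Lemma \ref{targets} with $c_1=-c_2=\frac12$, $A=2$ and $\delta=\frac13$.

To exclude solutions, let $\sigma_1=\sigma_2$ have derivative $H(3\cdot{\bf 1}_{I_1}+{\bf 1}_{I_2}+3\cdot{\bf 1}_{I_3})$, and take $\epsilon=1/(2C_0)$. Then $\mathcal I\sigma_i/H$ is an average of functions $\Gamma$ of Lemma \ref{pattern} with $k=1$. For large $H$ and then large $L$, the event \eqref{tube} implies that
\[
\inf_x\Psi_i(x,y)\leq-(1+|y|)\quad\text{for all }y\in B_{L/s},\ i=1,2.
\]
Indeed, if $|y|\leq D$, item (i) of that lemma gives $x$ with $\Psi_i(x,y)\leq C-\delta_0H$. If $|y|>D\geq12$, item (ii) and \eqref{operator} give $\Psi_i(0,y)\leq-y^2/2+(1+|y|)/2$. A solution $(sx_1,sx_2)$ would therefore satisfy
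\[
\mathcal I(S_1-S_2)(x_1,x_2)=\Psi_1(x_1,x_2)+\Psi_2(x_2,x_1)\leq-(2+|x_1|+|x_2|).
\]
But, by \eqref{operator} and \eqref{tube}, the left-hand side is at least $-(1+|x_1|+|x_2|)$, a contradiction.
\halmos

\section{Illustrative Examples}\label{sec5}

The two sets of customers used in \cite{bhk} already display some of these phenomena, and with unit profits they can be analyzed exactly.

\begin{example}
On the line, take customers at $-1$, $1$ and $3$, with unit profits. For $w\neq0$,
\[
\Phi(1+w,1)=\frac{3w^4-4w^2+4}{w^4+4}>0.
\]
So the middle customer beats every other point, and the only solution is $(1,1)$, where the objectives are discontinuous. In particular, the point $(1.901,0.915)$ reported for this instance in \cite{bhk} is not a global solution.
\end{example}

\begin{example}
The planar customers of \cite{bhk} are those of Example \ref{square}. With unit profits, \eqref{sigma} shows that the only solution has both facilities at the center. Now move the four customers slightly. The center still beats each of them, and almost every configuration has no unbeaten point other than a customer, by Proposition \ref{customer}. So almost every nearby instance has no solution. The planar experiment in \cite{bhk} uses different profits for the two players and is not affected by this argument.
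\end{example}

For common profits, \eqref{potential} also describes the stationary points with $x_1=x_2$ away from the customers. They are the zeros of $\sum_jb_j/(w-z_j)$ when $n\leq2$. On the line they are local maximizers for both players, and in the plane they are generically saddle points. Thus, a method that only solves the first-order conditions may be drawn to points that are not equilibria. For $n\geq3$ and unit profits, the solution in Theorem \ref{space} has $x_1^*=x_2^*$, by uniqueness of the fixed point. Its mixed Hessians then vanish by \eqref{forms}, so the diagonal dominance condition in the local convergence result of \cite[Section 4]{bhk} holds automatically.

\section{Final remarks}\label{sec6}

We have shown that the existence of an equilibrium in the game \eqref{game} with many random customers is governed by a critical dimension, which is two for unit profits and one for unequal profits. Passing to a continuum of customers hides this transition. When the game is used to test algorithms, random instances in dimension three or more, or in the plane with unequal profits, can be expected to have a smooth solution. For unit profits in low dimension, the failure to find one need not be a defect of the method.

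Some questions remain open. We do not know the numerical value of $p$, whether the probability in item (ii) of Theorem \ref{unequal} converges, or whether the bound $C/\log L$ in Theorem \ref{line} can be replaced by a power of $L$. Our results concern global solutions, and it would be interesting to count the local ones with $x_1\neq x_2$, since a descent method may stop at any of them. Finally, the expansion \eqref{potential} holds, up to a constant factor, for every exponent in Huff's rule. We therefore expect the same critical dimensions for other exponents and for other regular densities, but we have not proved this.

\end{document}
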